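\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbox}{\vrule height7pt width4pt depth1pt}
\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\eprf}{\ \bbox\medskip}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\Pr}{\mathrm{Pr}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\Do}{\Delta^{\circ}}

\begin{document}
\title{Learning with weighted sets of probabilities:\\ when shrinking intervals can contain the truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern used weighted sets of probability measures to give each event an interval of ambiguity, and argued that, when the weights are updated by likelihood, the intervals shrink while still containing the truth. In this paper, the update rules that make this possible are completely characterized in the following setting: the observations are i.i.d.\ with full support on a finite set, the agent's hypotheses are exchangeable, and the weight of a hypothesis is a nondecreasing, possibly time-dependent, function of its weighted relative likelihood. Among the time-invariant rules, only measure-by-measure conditioning, which ignores the weights, can succeed for every true distribution. Raising the likelihood of $n$ observations to the power $\eta_n$ can succeed exactly if $\eta_n=o(n^{-1/2})$. With likelihood updating itself, for every exchangeable weighted set and all but countably many true distributions, the probability that all the intervals contain the truth is $O(n^{-1/2})$. Without exchangeability, likelihood updating can be correct from some time on for uncountably many true distributions only if the Shtarkov complexity of the weighted set is not $O(\sqrt n)$; this threshold is sharp.
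\end{abstract}

\section{Introduction}

\citet{Hal15} showed how an agent whose uncertainty is represented by a weighted set of probability measures can assign each event an interval, whose width expresses how ambiguous she finds the event. A central argument for preferring these intervals to those given by lower and upper probability is that they respond properly to evidence. They are supposed to shrink as observations accumulate, and to keep the truth inside them as they do. Halpern does not prove this. Here I ask when it can happen. The issues are easiest to see in his own example.

An agent thinks that the bias of a coin lies between $1/3$ and $2/3$, and has one hypothesis for each such bias. If she just conditions each hypothesis on the tosses that she sees, then her interval for heads is $[1/3,2/3]$ forever. \citet{HL12} proposed that she also give each hypothesis a weight, equal to its likelihood divided by the largest likelihood. Halpern asserts that with this \emph{likelihood updating}, if the bias is really $5/8$, then she almost surely gets ever smaller intervals around the true value.\footnote{See Section 3 of the 2013 arXiv version of his paper.} The intervals do get smaller. But after $n$ tosses their width is about $1/(2n)$, and they are located at the observed frequency, whose error is of order $1/\sqrt n$. So they nearly always miss (Example~\ref{xam:coin}).

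That is a short calculation. The real question is whether the idea can be repaired, and there are at least three things to try. The agent could choose her initial weights more cleverly. She could use richer hypotheses, each of which puts a prior on the bias; these are the \emph{exchangeable} measures. Or she could change the update rule, say by penalizing poor likelihoods more gently, or by using a threshold, as \citet{ES07} do.

I allow all three changes at once. Suppose that the observations are i.i.d.\ with full support on a finite set. Let the agent start with any exchangeable hypotheses and any weights, subject to a mild regularity condition (Section~\ref{sec:review}). After $n$ observations, a hypothesis whose weighted likelihood is $r$ times the largest gets weight $\psi_n(r)$, where $\psi_n$ is nondecreasing and $\psi_n(1)=1$. Say that this rule \emph{supports learning} if, for some choice of hypotheses and initial weights, whatever the truth is, the intervals shrink and all contain the truth with probability tending to 1. The main result (Theorem~\ref{thm:char}) is that a rule supports learning if and only if
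\[
1-\psi_n(e^{-y_n})=o\bigl(\sqrt{y_n/n}\bigr)\quad\mbox{for some sequence $y_n\to\infty$ with $y_n/n\to0$.}
\]

In particular, exactly one time-invariant rule of this form supports learning, namely $\psi\equiv1$. This is measure-by-measure conditioning, and its intervals are those of lower and upper probability. Thus, the comparison comes out the other way around from what Halpern suggests. The failure to learn in the coin example is cured by changing the hypotheses; it cannot be cured by any fixed penalty for poor likelihood. If the penalty is allowed to fade, with $\psi_n(r)=r^{\eta_n}$, then the condition becomes $\eta_n\sqrt n\to0$. The agent must treat her $n$ observations as if there were only $o(\sqrt n)$ of them.

For likelihood updating, the failure is severe. Given any exchangeable weighted set, the probability that the agent has some ambiguity and that all her intervals contain the truth is $O(n^{-1/2})$, with a constant that does not depend on the weighted set (Theorem~\ref{thm:rare}). Nor does it help to allow hypotheses such as Markov chains of bounded order. If the Shtarkov complexity of the weighted set is $O(\sqrt n)$, then for all but countably many truths some interval almost surely misses infinitely often, and $\sqrt n$ cannot be replaced by anything that grows faster (Theorem~\ref{thm:general}).

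Likelihoods were used as weights earlier by \citet{Moral92} and \citet{Cat05}. Under likelihood updating, the upper end of the interval for a single outcome is what \citet{PH05} call the dynamic MDL predictor. Their results show that ambiguity vanishes if the weights are summable and the truth is one of the hypotheses. \citet{MG22} use the sum of the same upper ends to bound logarithmic loss. Neither paper asks whether the intervals contain the truth. Widths of order $1/n$ are familiar from the imprecise Dirichlet model \citep{Wal96}, and the tradeoff between width and coverage for threshold rules has been studied experimentally by \citet{Lohr25}. \citet{GH11} and \citet{Yanc26} judge update rules by other criteria: calibration, and agreement with conditioning.

The closest precedent for the positive half of the characterization is due to \citet{Wal02}, who obtained frequentist guarantees by conditioning a set of contaminated priors; my construction builds on that idea. The negative half does not follow from lower bounds on the width of confidence sequences \citep[e.g.,][]{DH24}, since shrinking intervals that contain the truth certainly exist \citep{DR67}. What has to be shown is that no weighted set produces them.

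Section~\ref{sec:review} gives the definitions. Section~\ref{sec:lik} studies likelihood updating, and Section~\ref{sec:char} proves the characterization. Exchangeability is dropped in Section~\ref{sec:general}, and Section~\ref{sec:conc} discusses what is left open.

\section{Updating Weighted Sets: A Review}\label{sec:review}

Fix a finite set $S$ of $k\ge2$ outcomes. Let $\Delta$ consist of the probability measures on $S$, viewed as vectors, and let $\Do$ consist of those $\theta\in\Delta$ whose least coordinate $\theta_{\min}$ is positive. I write $\|\cdot\|$ for the $\ell_1$ norm, $e_s$ for the unit vector at $s$, and $\lambda$ for the uniform probability on $\Delta$. Open sets and balls are relative to $\Delta$, and balls are closed.

A \emph{history} is a sequence $x\in S^n$. Its \emph{count vector} $N(x)$, which has \emph{size} $n$, records how often each outcome occurs, and $\hat x=N(x)/n$. If $\Pr$ is a measure on $S^\infty$, then $\Pr(x)$ is the probability that the observations begin with $x$, and the \emph{prediction} $\Pr(\cdot\mid x)\in\Delta$ is the conditional distribution of the next observation. Under $\Pr_\theta$, the observations are i.i.d.\ with distribution $\theta$. The first $n$ of them are denoted $X^n$.

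A \emph{weighted set} $\P^+$ consists of probability measures $\Pr$ on $S^\infty$, called \emph{hypotheses}, with initial weights $\alpha_{\Pr}\in(0,1]$, at least one of which is 1. Let
\[
M(x)=\sup_{\Pr}\alpha_{\Pr}\Pr(x),\qquad \rho_{\Pr}(x)=\alpha_{\Pr}\Pr(x)/M(x).
\]
I assume throughout that, for each $x$, this supremum is positive and is attained.\footnote{Positivity says that updating is always defined. Attainment follows by compactness from Halpern's requirement that $\P^+$ be weakly closed.} I call $\rho_{\Pr}(x)$ the \emph{relative likelihood} of $\Pr$, and call $\Pr$ a \emph{leader} at $x$ if $\rho_{\Pr}(x)=1$.

The set $\P^+$ is \emph{exchangeable} if all its hypotheses are. By de Finetti's theorem, each hypothesis then has the form $\int\Pr_p\,d\pi(p)$ for a \emph{prior} $\pi$ on $\Delta$, and its prediction is the mean of the posterior $\pi_x$. In this case everything depends on $x$ only through $N(x)$, and I write $M(N)$, $\rho_{\Pr}(N)$, and so on.

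An \emph{update rule} is a sequence of nondecreasing functions $\psi_n:(0,1]\to[0,1]$ with $\psi_n(1)=1$. It is \emph{time-invariant} if $\psi_n$ does not depend on $n$. After $x\in S^n$, the agent drops the hypotheses with $\Pr(x)=0$, conditions the others, and gives them the weights $\psi_n(\rho_{\Pr}(x))$. Likelihood updating is $\psi_n(r)=r$, and measure-by-measure conditioning is $\psi_n\equiv1$. A \emph{threshold rule} gives weight 1 if $r\ge\epsilon_n$ and weight 0 otherwise. A constant threshold gives the rule of \citet{ES07}, and the threshold 1 gives maximum-likelihood updating \citep{GS93}.

For an event $E\subseteq S$ concerning the next observation, define
\[
u(E\mid x)=\sup_{\Pr}\psi_n(\rho_{\Pr}(x))\Pr(E\mid x),\qquad
I(E\mid x)=[\,1-u(\overline E\mid x),\ u(E\mid x)\,].
\]
Halpern's regret-based likelihood of $E$ is $u(\overline E\mid x)$, and his interval is the image of $I(E\mid x)$ under $z\mapsto1-z$; I reflect it so that it can be compared directly with the probability of $E$. Note that $I(E\mid x)$ contains $\Pr(E\mid x)$ if $\Pr$ is a leader, and that its width is at most $w(x)=\sum_s u(s\mid x)-1$. Under likelihood updating, $u(s\mid x)=M(xs)/M(x)$.

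The agent is \emph{ambiguous} at $x$ if some interval has positive width. She is \emph{correct for $\theta$} at $x$ if $\theta(E)\in I(E\mid x)$ for all $E$ or, equivalently, if $\theta(E)\le u(E\mid x)$ for all $E$. Consider the following two properties at $\theta\in\Do$:
\begin{description}
\item[L1.] For each $E$, the width of $I(E\mid X^n)$ tends to 0 in $\Pr_\theta$-probability.
\item[L2.] $\Pr_\theta(\mbox{the agent is correct for $\theta$ at }X^n)\to1$.
\end{description}
These are weaker than their almost-sure versions, which makes the negative results stronger. For an exchangeable set, the Hewitt--Savage zero-one law shows that if L2 fails, then the agent is almost surely incorrect infinitely often.

\begin{example}\label{xam:coin}\rm
Consider the coin from the Introduction, with initial weights 1 and likelihood updating. Suppose that there are $j$ heads in $n$ tosses, and that $q=j/n$ is near $5/8$. Then $M(x)=q^j(1-q)^{n-j}$, and expanding $M(xs)/M(x)$ shows that the interval for heads is
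\[
\Bigl[\,q-\frac q{2n}+O(n^{-2}),\ \ q+\frac{1-q}{2n}+O(n^{-2})\,\Bigr].
\]
For other values of $q$, the interval is within $O(1/n)$ of the point of $[1/3,2/3]$ nearest to $q$. So, for large $n$, at most one value of $j$ gives an interval that contains $5/8$. If in addition $n\equiv4\pmod 8$, then $|j-5n/8|\ge1/2$, and no value does.~\bbox
\end{example}

I use four standard estimates. Here $D$ denotes relative entropy.
\begin{description}
\item[F1.] If $x\in S^n$, then $\Pr_p(x)=\Pr_{\hat x}(x)e^{-nD(\hat x\|p)}$. Moreover, $\|q-p\|^2/2\le D(q\|p)\le\|q-p\|^2/p_{\min}$.
\item[F2.] If $A\subseteq S^n$, then $\Pr_q(A)^2\le\Pr_\theta(A)\exp(n\|q-\theta\|^2/\theta_{\min})$.
\item[F3.] A binomial variable with parameters $m$ and $r$ takes each value with probability at most $((m+1)r(1-r))^{-1/2}$.
\item[F4.] Given $b,K>0$, there is $c>0$ such that, for large $n$, if $\theta_{\min}\ge b$, then each count vector $N$ of size $n$ with $\|N-n\theta\|\le K\sqrt n$ has $\Pr_\theta$-probability at least $cn^{-(k-1)/2}$.
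\end{description}
The inequalities in F1 are Pinsker's inequality and the $\chi^2$ bound, F2 follows from Cauchy--Schwarz, and F4 from Stirling's formula. For F3, Fourier inversion gives the bound $\sqrt{\pi/(8mr(1-r))}$ when $m\ge1$.

\section{The Intervals Given by Likelihood Updating}\label{sec:lik}

In this section, I show that Example~\ref{xam:coin} is typical. The proofs rest on three properties of $M$.

\begin{lemma}\label{lem:ex}
If $\P^+$ is exchangeable, $N$ is a count vector, and $h\ge1$ is an integer, then the following hold.
\begin{description}
\item[EX1.] If $N$ is the average of the count vectors $N^1,\ldots,N^m$, then $M(N)^m\le\prod_iM(N^i)$.
\item[EX2.] $\sum_{s:\,N_s\ge h}\bigl(M(N)/M(N-he_s)\bigr)^{1/h}\le1$.
\item[EX3.] If $\rho_{\Pr}(N)>0$, then $\rho_{\Pr}(N)\Pr(s\mid N)^h\le M(N+he_s)/M(N)$.
\end{description}
\end{lemma}

\prf Write $\Pr(N)=\int\prod_sp_s^{N_s}\,d\pi(p)$ for the probability of any one history with counts $N$. EX1 is H\"older's inequality, applied to a leader at $N$. For the same leader, if $N_s\ge h$, then $p_s>0$ almost surely under $\pi_N$, and Jensen's inequality gives
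\[
\frac{M(N-he_s)}{M(N)}\ge\frac{\Pr(N-he_s)}{\Pr(N)}\ge\int p_s^{-h}\,d\pi_N\ge\Pr(s\mid N)^{-h}.
\]
Since $\sum_s\Pr(s\mid N)=1$, EX2 follows. EX3 holds because $\Pr(N+he_s)/\Pr(N)=\int p_s^h\,d\pi_N\ge\Pr(s\mid N)^h$.\eprf

For a coin, EX2 says that the intervals that the agent might report after $n$ tosses cannot overlap. This is essentially the only constraint on them.

\begin{proposition}\label{pro:coin}
Let $k=2$, and let $[l_j,u_j]\subseteq(0,1)$ for $j=0,\ldots,n$. There is an exchangeable weighted set for which, under likelihood updating, $[l_j,u_j]$ is the interval for heads after $j$ heads in $n$ tosses, for every $j$, if and only if $u_j\le l_{j+1}$ for all $j<n$.
\end{proposition}

\prf With $h=1$ and $N=(j+1,n-j)$, EX2 says that $u_j+(1-l_{j+1})\le1$.

For the converse, list the count vectors of sizes $n+1$ and $n$ alternately, as $V_{2j}=(j,n+1-j)$ and $V_{2j+1}=(j,n-j)$. Choose positive numbers $m_i$ with $m_{2j}=(1-l_j)m_{2j+1}$ and $m_{2j+2}=u_jm_{2j+1}$. Let $c_0\le\cdots\le c_{2n+1}$ be the list $l_0,u_0,\ldots,l_n,u_n$. For a bias $p$, passing from $i$ to $i+1$ multiplies the ratio $\Pr_p(V_i)/m_i$ by $(1-c_i)/(1-p)$ if $i$ is even, and by $p/c_i$ if $i$ is odd. This factor is at least 1 if $p\ge c_i$, and at most 1 if $p\le c_i$. So, for $p=c_i$, the ratio is maximized at both $i$ and $i+1$. Give each $\Pr_{c_i}$ a weight inversely proportional to its maximum ratio. Then $M(V_i)$ is proportional to $m_i$, as required.\eprf

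A similar packing argument shows that the first half of Halpern's claim, in the form L1, holds for every exchangeable set, whether or not the truth is among the hypotheses.

\begin{proposition}\label{pro:width}
If $\P^+$ is exchangeable and $\theta\in\Do$, then under likelihood updating
\[
\Ex_\theta\,w(X^n)\le\sqrt{\frac{k}{(n+1)\theta_{\min}}}\qquad\mbox{and}\qquad\int\Ex_p\,w(X^n)\,d\lambda(p)\le\frac{k-1}{n+1}.
\]
\end{proposition}

\prf The expectation of $1+w(X^n)$ is the sum, over $N$ of size $n+1$ and $s$ with $N_s\ge1$, of $M(N)/M(N-e_s)$ times the probability of the count vector $N-e_s$. Under $\Pr_\theta$, that probability is $N_s/((n+1)\theta_s)$ times the probability of $N$. By EX2, with $N=N(X^{n+1})$,
\[
\Ex_\theta\,w(X^n)\le\Ex_\theta\max_s\Bigl(\frac{N_s}{(n+1)\theta_s}-1\Bigr)\le\Bigl(\sum_s\frac{1-\theta_s}{(n+1)\theta_s}\Bigr)^{1/2}.
\]
Under the prior $\lambda$, the $\binom{n+k-1}{k-1}$ count vectors of size $n$ are equally likely, so EX2 bounds the sum by $\binom{n+k}{k-1}/\binom{n+k-1}{k-1}=1+(k-1)/(n+1)$.\eprf

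This already shows that even the interval for a single event $E\ne\emptyset,S$ usually misses, on average over $\theta$. Under the prior $\lambda$, the posterior of $\theta(E)$ is a beta distribution, whose density at $z$ is at most $\sqrt{(n+k-1)/(z(1-z))}$, by F3. Hence
\[
\int\sqrt{\theta(E)\theta(\overline E)}\ \Pr_\theta\bigl(\theta(E)\in I(E\mid X^n)\bigr)\,d\lambda(\theta)\le\frac{(k-1)\sqrt{n+k-1}}{n+1}.
\]
The next result needs no averaging, and also applies if the likelihood is raised to a power.

\begin{theorem}\label{thm:rare}
Suppose that $\P^+$ is exchangeable and $\psi_n(r)=r^{\eta_n}$, where $0<\eta_n\le1$. For all $\theta\in\Do$ and $n\ge1$,
\[
\Pr_\theta(\mbox{the agent is ambiguous and correct for $\theta$ at }X^n)\le k^2\Bigl\lceil\frac1{\eta_n}\Bigr\rceil\sqrt{\frac2{n\theta_{\min}}}.
\]
For all but countably many $\theta\in\Do$, the same bound holds for every $n$ with ``ambiguous and'' omitted.
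\end{theorem}

\prf Let $h=\lceil1/\eta_n\rceil$ and $\ell(N)=\log\bigl(M(N)/\prod_s\theta_s^{N_s}\bigr)$. For $N$ of size $n$ with all coordinates at least $h$, define
\[
g(s)=\ell(N+he_s)-\ell(N),\qquad d(s,t)=\ell(N+he_s-he_t)-\ell(N).
\]
Call $N$ a \emph{turning point} for $\{s,t\}$ if $d(s,t)$ and $d(t,s)$ are nonnegative and not both 0. I claim that if the agent is ambiguous and correct at $N$, then $N$ is a turning point for some pair.

Since $r^{\eta_n}\le r^{1/h}$, EX3 gives $u(s\mid N)\le\theta_se^{g(s)/h}$. Correctness implies that $g(s)\ge0$ for all $s$. Ambiguity implies that $\sum_su(s\mid N)>1$, so $g(s)>0$ for some $s$. In addition, EX2 at $N+he_s$ says that
\begin{equation}\label{eq:inflow}
\sum_t\theta_t\,e^{(g(s)-d(s,t))/h}\le1.
\end{equation}

Suppose that $N$ is not a turning point for any pair. By EX1, $d(s,t)+d(t,s)\ge0$, so $d(s,t)$ and $d(t,s)$ are either both 0 or have opposite signs. Write $s\preceq t$ if $d(s,t)\le0$. This relation is total. It is also transitive: EX1 gives $d(s,t)+d(t,t')+d(t',s)\ge0$, so $s\preceq t\preceq t'$ implies that $d(t',s)\ge0$, and hence that $d(s,t')\le0$. Let $s$ be a least element. All the exponents in (\ref{eq:inflow}) are then nonnegative, so they are all 0. Taking $t=s$ gives $g(s)=0$, and so $d(s,t)=0$ for all $t$. But then every outcome is a least element, and $g$ is identically 0. This contradiction proves the claim.

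Now fix $s\ne t$, and condition on all the counts other than $N_s$ and $N_t$. By EX1, $j\mapsto\ell(N+jh(e_s-e_t))$ is convex. At a turning point, the sign of its increments strictly increases, which can happen at most twice. There are $h$ residue classes for $N_s$, so at most $2h$ values of $N_s$ give turning points for $\{s,t\}$. The conditional distribution of $N_s$ is binomial with parameters $m=N_s+N_t$ and $\theta_s/(\theta_s+\theta_t)$. Since $\Ex_\theta[1/(m+1)]\le1/((n+1)(\theta_s+\theta_t))$, F3 and Jensen's inequality show that the probability of a turning point for $\{s,t\}$ is at most
\[
2h\sqrt{\frac{\theta_s+\theta_t}{(n+1)\theta_s\theta_t}}\le2h\sqrt{\frac2{n\theta_{\min}}}.
\]
By F3 again, $\Pr_\theta(N_s<h)\le h\sqrt{2/(n\theta_{\min})}$. Summing over the $\binom k2$ pairs and the $k$ outcomes gives the bound.

Finally, if the agent is correct for $\theta$ and unambiguous at $x$, then $\theta=u(\cdot\mid x)$. There are only countably many histories $x$.\eprf

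The dependence on $n$ and $\eta_n$ cannot be improved. Take a fair coin, and the two biases $1/3$ and $2/3$, each with weight 1. The agent is ambiguous and correct exactly when the numbers of heads and tails differ by at most $\log_2(4/3)/\eta_n$. For even $n$, this has probability of order $\min(1,1/(\eta_n\sqrt n))$.

\section{Characterizing the Rules That Support Learning}\label{sec:char}

Say that an update rule \emph{supports learning} if there is an exchangeable weighted set that satisfies L1 and L2 at every $\theta\in\Do$.

To see what to expect, note that a hypothesis whose prediction exceeds the observed frequency by $\delta$ typically has relative likelihood about $e^{-n\delta^2}$. It raises the upper end of the interval only if it loses less than about $\delta$ of its weight. Since the error in the frequency is of order $n^{-1/2}$, this has to happen for some $\delta$ that is much larger than $n^{-1/2}$. Writing $y=n\delta^2$ leads to the following tolerance property:
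\begin{description}
\item[TOL.] There are numbers $y_n>0$ such that $y_n\to\infty$, $y_n/n\to0$, and $1-\psi_n(e^{-y_n})=o(\sqrt{y_n/n})$.
\end{description}

\begin{theorem}\label{thm:char}
An update rule supports learning if and only if it satisfies TOL.
\end{theorem}

The difficulty in proving necessity is that the weights and priors are arbitrary, so they can offset the likelihood at any given place and time. I show that they cannot do so everywhere, using two lemmas. The first uses a familiar argument about misspecified priors \citep{Berk66}.

\begin{lemma}\label{lem:support}
If an exchangeable weighted set satisfies L1 and L2 at every $\theta\in\Do$, then each nonempty open subset of $\Delta$ gets positive mass from the prior of some hypothesis.
\end{lemma}

\prf Let $Z$ be the closure of the union of the supports of the priors. It suffices to show that $Z=\Delta$. If not, choose $q\in\Do\setminus Z$. Since $M>0$, $Z$ meets $\Do$, so $\sum_sq_s\log p_s$ is maximized over $p\in Z$ at some $p^*\in\Do$. Let $\theta=(q+p^*)/2$ and $f(p)=\sum_s\theta_s\log p_s$. Then $\theta\ne p^*$. Moreover, $p^*$ is the unique maximizer of $f$ on $Z$, since it is the unique maximizer of $\sum_sp^*_s\log p_s$ on $\Delta$.

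Given an open set $V$ containing $p^*$, choose $\kappa>0$ such that $f\le f(p^*)-2\kappa$ on $Z\setminus V$. Some prior gives positive mass to the open set where $f>f(p^*)-\kappa$. Almost surely under $\Pr_\theta$, we have $\log\Pr_p(X^n)=(1+o(1))nf(p)$, uniformly in $p$. So $M(X^n)\ge e^{n(f(p^*)-\kappa)-o(n)}$, and the posterior of a leader puts mass at most $e^{-\kappa n+o(n)}$ outside $V$. Thus, the predictions of the leaders converge to $p^*$. But these predictions lie in the intervals, so by L1 and L2 they converge to $\theta$ in probability. This is a contradiction.\eprf

The second lemma finds a place where no hypothesis can move its posterior far from the data without paying for it in likelihood. Let $R=\sqrt{2k}$. Since $\Ex_q\|N(X^n)/n-q\|^2\le k/n$, the set
\[
A_n(q)=\{x\in S^n:\|\hat x-q\|\le R/\sqrt n\}
\]
has $\Pr_q$-probability at least $1/2$.

\begin{lemma}\label{lem:place}
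For each $b>0$ there is $C>0$, depending only on $b$ and $k$, with the following property. Suppose that $\P^+$ is exchangeable, and that $V\subseteq\{\theta:\theta_{\min}>b\}$ is an open set that gets positive mass from the prior of some hypothesis. Then for all large $n$ there is $q\in V$ such that, for every $x\in A_n(q)$ and every hypothesis $\Pr$ with prior $\pi$ and $\rho_{\Pr}(x)=e^{-y}>0$,
\[
\int nD(\hat x\|p)\,d\pi_x(p)\le C+2y.
\]
\end{lemma}

\prf Let $B(q)$ be the ball of radius $n^{-1/2}$ around $q$, and let $G(q)=\sup_{\Pr}\alpha_{\Pr}\pi(B(q))\le1$. Some prior gives positive mass to a compact set $K\subseteq V$, and $K$ is covered by $O(n^k)$ such balls centered in $K$. So there is $q_0\in K$ with $\log G(q_0)\ge-O(\log n)$.

I now proceed as in the variational principle of \citet{Eke74}. Starting at $q_0$, move from the current point $q$ to a point $q'$ with $G(q')>G(q)\exp(1+\sqrt n\|q'-q\|)$, as long as there is one. Since $G\le1$, this process stops, and the total distance traveled is $O(\log n/\sqrt n)$. For large $n$, it therefore stops at a point $q\in V$, and
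\begin{equation}\label{eq:ekeland}
G(q')\le G(q)\exp(1+\sqrt n\|q'-q\|)\quad\mbox{for all }q'\in\Delta.
\end{equation}

Let $x\in A_n(q)$. For large $n$, each $p\in B(q)$ has $p_{\min}\ge b/2$ and $\|p-\hat x\|\le(R+1)/\sqrt n$. By F1,
\[
M(x)\ge G(q)\Pr_{\hat x}(x)e^{-2(R+1)^2/b}.
\]
The shell $H_j=\{p:j\le\sqrt n\|p-q\|<j+1\}$ is covered by at most $c_k(j+1)^k$ balls $B(q')$ with $q'\in H_j$, where $c_k$ depends only on $k$. So (\ref{eq:ekeland}) gives $\alpha_{\Pr}\pi(H_j)\le c_k(j+1)^ke^{j+2}G(q)$ for every hypothesis. On $H_j$, F1 gives $nD(\hat x\|p)\ge\max(j-R,0)^2/2$. Therefore
\begin{align*}
\rho_{\Pr}(x)\int e^{nD(\hat x\|p)/2}\,d\pi_x
&=\frac{\Pr_{\hat x}(x)}{M(x)}\,\alpha_{\Pr}\int e^{-nD(\hat x\|p)/2}\,d\pi\\
&\le e^{2(R+1)^2/b}\sum_{j\ge0}c_k(j+1)^ke^{j+2-\max(j-R,0)^2/4}.
\end{align*}
The last expression is finite and depends only on $b$ and $k$. Call it $e^{C/2}$, and apply Jensen's inequality.\eprf

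\noindent{\bf Proof of Theorem~\ref{thm:char}:} Suppose first that some exchangeable set satisfies L1 and L2 throughout $\Do$. Fix $\sigma\in(0,1/2)$. I show that, for all large $n$,
\begin{equation}\label{eq:goal}
1-\psi_n(e^{-y})\le5\sqrt{\sigma y/n}\quad\mbox{for some }y\in[1/\sigma,\sigma n].
\end{equation}
TOL then follows by letting $\sigma$ tend to 0 sufficiently slowly with $n$.

Fix outcomes $s\ne t$. Choose $b>0$ such that the open set $U=\{\theta:\theta_s>1-\sigma/2,\ \theta_{\min}>b\}$ is nonempty. Let $C$ be as in Lemma~\ref{lem:place}, and let
\[
T=\sqrt{3C+2/\sigma},\qquad\gamma=\tfrac18e^{-4(T+R)^2/b}.
\]
Let $F_m$ consist of those $\theta\in U$ such that, for each $n\ge m$, the agent is correct for $\theta$ at $X^n$ with $\Pr_\theta$-probability at least $1-\gamma$. The set of $\theta$ for which she is correct at a given history is closed, so this probability is upper semicontinuous in $\theta$, and $F_m$ is closed in $U$. By L2, the sets $F_m$ cover $U$. By the Baire category theorem, some $F_m$ contains a nonempty open set $W$. Choose a nonempty open set $V$ whose closure lies in $W$.

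By Lemma~\ref{lem:support}, we can apply Lemma~\ref{lem:place} to $V$. For large $n$, let $q\in V$ be the point that it provides, and let
\[
\theta=q+\frac{T+R}{\sqrt n}(e_s-e_t).
\]
For large $n$, we have $\theta\in W$. By F2, $\Pr_\theta(A_n(q))\ge2\gamma$, so the agent is correct for $\theta$ at some $x\in A_n(q)$. For this $x$, we have $\hat x_s\ge1-\sigma$ and $u(s\mid x)\ge\theta_s>\hat x_s+T/\sqrt n$. So there is a hypothesis $\Pr$, with $\rho_{\Pr}(x)=e^{-y}$ and $\Pr(s\mid x)=\hat x_s+z$, say, such that
\[
\psi_n(e^{-y})(\hat x_s+z)\ge\hat x_s+T/\sqrt n.
\]
It follows that $T/\sqrt n\le z\le\sigma$ and that $1-\psi_n(e^{-y})\le z/(\hat x_s+z)\le2z$.

If $p_s\ge\hat x_s$, then merging the outcomes other than $s$ shows that
\[
D(\hat x\|p)\ge\int_{\hat x_s}^{p_s}\frac{v-\hat x_s}{v(1-v)}\,dv\ge\frac{(p_s-\hat x_s)^2}{2\sigma}.
\]
Since $z$ is the posterior mean of $p_s-\hat x_s$, Lemma~\ref{lem:place} and Jensen's inequality give $z\le\sqrt{2\sigma(C+2y)/n}$. Comparing this with $z\ge T/\sqrt n$ gives $C+2y\ge T^2$, that is, $y\ge C+1/\sigma$. Hence $C+2y\le3y$, and
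\[
1-\psi_n(e^{-y})\le2\min\bigl(\sigma,\sqrt{6\sigma y/n}\bigr).
\]
If $y\le\sigma n$, this gives (\ref{eq:goal}). Otherwise, (\ref{eq:goal}) holds with $\sigma n$ in place of $y$, since $\psi_n$ is nondecreasing.

For the converse, suppose that TOL holds. Let $\delta_n=\sqrt{y_n/n}$, and let $a_n$ be the geometric mean of $\delta_n$ and $\max(n^{-1/2},1-\psi_n(e^{-y_n}))$. Then $a_n=o(\delta_n)$, while both $n^{-1/2}$ and $1-\psi_n(e^{-y_n})$ are $o(a_n)$.

For $j\ge1$ and $p\in\Delta$, define a prior $\pi_{j,p}$ as follows. Put mass $1/2$ on $p$, and spread mass $1/2$ according to $\lambda$. Then multiply the density of the second part by $e^{-y_j}$ within distance $\delta_j$ of $p$, and move the mass that is removed to $p$. Let $\phi(r)$ be the infimum, over all $j$, all $p$, and all balls $B$ of radius $r$, of $\pi_{j,p}(B)$. Then $\phi(r)>0$. Indeed, if $\delta_j\le r/2$, then $\pi_{j,p}(B)$ is at least half the $\lambda$-measure of the concentric ball of radius $r/2$; for the finitely many other $j$, it is at least $e^{-y_j}\lambda(B)/2$.

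Let $\P^+$ give weight 1 to every exchangeable measure whose prior, for all $r>0$, puts mass at least $\phi(r)$ on every ball of radius $r$. (Classes of priors of this kind were studied by \citet{DF90}.) The set of these priors is weakly compact, so the supremum defining $M(x)$ is attained; it is clearly positive.

Fix $\theta\in\Do$ and let $b=\theta_{\min}/2$. Almost surely, all the frequencies are eventually at least $b$, so it suffices to consider histories $x\in S^n$ with $\hat x_{\min}\ge b$. By F1, if $r\le b/2$, then the posterior of each hypothesis puts mass at most
\[
\phi(r)^{-1}\exp(2nr^2/b-n\epsilon^2/2)
\]
at distance more than $\epsilon$ from $\hat x$. Given $\epsilon>0$, this tends to 0 if $r$ is small enough. So, almost surely, the predictions of all the hypotheses converge to $\theta$ uniformly, and the widths tend to 0. This proves L1.

For L2, fix $E\ne\emptyset,S$, choose $s\in E$ and $t\notin E$, and let $p=\hat x+a_n(e_s-e_t)$. Let $\Pr$ be the hypothesis with prior $\pi_{n,p}$. The estimates that follow hold for large $n$, uniformly in $x$. By F1, $nD(\hat x\|p)\le8na_n^2/b=o(y_n)$, so
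\[
\Pr(x)\ge\tfrac12\Pr_p(x)\ge e^{-y_n/16}\Pr_{\hat x}(x).
\]
Since $M(x)\le\Pr_{\hat x}(x)$, it follows that $\rho_{\Pr}(x)\ge e^{-y_n}$. A point at distance $r\ge\delta_n$ from $p$ is at distance at least $r/2$ from $\hat x$. So, using F1 again,
\begin{align*}
\|\Pr(\cdot\mid x)-p\|
&\le e^{y_n/16}\int\|p'-p\|\,e^{-nD(\hat x\|p')}\,d\pi_{n,p}(p')\\
&\le e^{y_n/16}\Bigl(\delta_ne^{-y_n}+\sup_{r\ge\delta_n}re^{-nr^2/8}\Bigr)
\le2\delta_ne^{-y_n/16}=o(n^{-1/2}).
\end{align*}
Thus,
\begin{equation}\label{eq:margin}
u(E\mid x)\ge\Pr(E\mid x)-\bigl(1-\psi_n(e^{-y_n})\bigr)\ge\hat x(E)+a_n/2.
\end{equation}
Since $a_n\sqrt n\to\infty$, L2 follows from Chebyshev's inequality.\eprf

\begin{corollary}\label{cor:rules}\
\begin{enumerate}
\item[(a)] A time-invariant rule supports learning if and only if it is measure-by-measure conditioning. For that rule, there is an exchangeable set such that, for every $\theta\in\Do$, almost surely the widths tend to 0 and the agent is correct from some time on.
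\item[(b)] The rule $\psi_n(r)=r^{\eta_n}$, with $\eta_n\ge0$, supports learning if and only if $\eta_n\sqrt n\to0$.
\item[(c)] The rule with thresholds $\epsilon_n\in(0,1]$ supports learning if and only if $\epsilon_n\to0$.
\end{enumerate}
\end{corollary}

\prf For (a), TOL implies that $\psi(e^{-y_n})\to1$, so $\psi\equiv1$ by monotonicity. If $\psi\equiv1$, take $y_n=\sqrt n$ in the construction above. Then $a_n=n^{-3/8}$, and eventual correctness follows from (\ref{eq:margin}), Hoeffding's inequality, and the Borel--Cantelli lemma. For (b), the last condition in TOL is equivalent to $\eta_n\sqrt{ny_n}\to0$. For (c), it is equivalent to having $\epsilon_n\le e^{-y_n}$ for large $n$. In both cases, $y_n$ can be taken to grow as slowly as we like.\eprf

The hypotheses in (a) have to include mixtures: as in Halpern's example, conditioning does not change the predictions of an i.i.d.\ measure.

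Likelihood updating, maximum-likelihood updating, and the Epstein--Schneider rule all give vanishing weight to hypotheses of vanishing relative likelihood. For such rules, we can say exactly which sets of truths can be accommodated. The proof is a two-point argument, of the kind used to show that points of superefficiency are rare \citep[see][]{Vovk09}.

\begin{theorem}\label{thm:count}
Let $\psi$ be a time-invariant rule with $\psi(r)\to0$ as $r\to0$, and let $\Theta\subseteq\Do$. Some exchangeable weighted set satisfies L2 at every $\theta\in\Theta$ if and only if $\Theta$ is countable. In that case, it can be taken to satisfy L1 on $\Theta$ as well.
\end{theorem}

\prf If $\Theta=\{\theta^1,\theta^2,\ldots\}$, give $\Pr_{\theta^i}$ weight $2^{1-i}$; summable weights are used in the same way by \citet{BC91}. The finite measure $\sum_{j\ne i}2^{1-j}\Pr_{\theta^j}$ is singular with respect to $\Pr_{\theta^i}$, so its likelihood ratio tends to 0 almost surely under $\Pr_{\theta^i}$. Eventually $\Pr_{\theta^i}$ is the leader and all the other hypotheses have weight at most $\theta^i_{\min}$. From then on, $u(\cdot\mid X^n)=\theta^i$.

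For the converse, fix an exchangeable set and $b>0$, and choose $\epsilon\in(0,1)$ with $\psi(\epsilon)<b$. If $\theta_{\min}\ge b$ and the agent is correct for $\theta$ at $N$, then $u(s\mid N)\ge\theta_s>\psi(\epsilon)$, so the supremum defining $u(s\mid N)$ is approached by hypotheses with $\rho_{\Pr}(N)>\epsilon$. By EX3,
\begin{equation}\label{eq:push}
M(N+he_s)\ge\epsilon\,\theta_s^h\,M(N)\quad\mbox{for all $s$ and $h$.}
\end{equation}

Let $\theta\ne\theta'$ have all coordinates at least $b$, and let $\delta=\|\theta-\theta'\|/2$, so that $\sum_s\max(\theta_s,\theta'_s)=1+\delta$. Let $h$ be the least integer with $(1+\delta)^h>1/\epsilon$, and let $n=h^2$. As $\delta\to0$, we have $n\to\infty$ and $\delta\sqrt n\to\log(1/\epsilon)$. Call a count vector of size $n$ \emph{bad} if the agent is incorrect there for $\theta$ or for $\theta'$. If $N$ has size $n+h$ and all coordinates at least $h$, then some $N-he_s$ is bad, for otherwise (\ref{eq:push}) and EX2 would give $\epsilon^{1/h}(1+\delta)\le1$.

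In the rest of the proof, constants depend only on $b$, $\epsilon$, and $k$. For small $\delta$, there are at least $cn^{(k-1)/2}$ such $N$ within distance $\sqrt n$ of $(n+h)\theta$. They yield at least $cn^{(k-1)/2}/k$ distinct bad vectors, all within distance $K\sqrt n$ of both $n\theta$ and $n\theta'$. By F4, there is a constant $\gamma>0$ such that, under one of $\theta$ and $\theta'$, the agent is incorrect at time $n$ with probability at least $\gamma$.

Let $\Theta_{b,m}$ consist of those $\theta$ with $\theta_{\min}\ge b$ under which the probability of being incorrect is less than $\gamma$ at every time $n\ge m$. We have shown that $\Theta_{b,m}$ does not contain arbitrarily close pairs, so it is finite. Each $\theta$ at which L2 holds lies in some $\Theta_{b,m}$ with $b$ rational.\eprf

\section{Dropping Exchangeability}\label{sec:general}

Could the agent keep likelihood updating, and instead use hypotheses that are not exchangeable? She can, but she needs a great many of them. Following \citet{Sht87}, measure the size of a weighted set by
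\[
\comp_n=\log\sum_{x\in S^n}M(x).
\]
Counting types shows that $\comp_n=O(\log n)$ if the hypotheses are Markov chains of bounded order, hidden Markov models with a bounded number of states, or mixtures of these. In this section, I consider the almost-sure form of Halpern's claim. Say that the agent is \emph{eventually correct} if she is correct for the true $\theta$ at $X^n$ for all large $n$.

\begin{theorem}\label{thm:general}
Consider likelihood updating, with arbitrary hypotheses.
\begin{enumerate}
\item[(a)] If $\comp_n=O(\sqrt n)$, then there are only countably many $\theta\in\Do$ under which the agent is eventually correct with positive probability.
\item[(b)] If $\omega_n\to\infty$, then there is a weighted set with $\comp_n=O(\omega_n\sqrt n)$ such that the widths tend to 0 and, under uncountably many $\theta\in\Do$, the agent is almost surely eventually correct.
\item[(c)] There is a weighted set with $\comp_n=O(\sqrt{n\log\log n})$ such that the widths tend to 0 and, under every $\theta\in\Do$, the agent is almost surely eventually correct.
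\end{enumerate}
\end{theorem}

\prf For (a), suppose that $\comp_n\le K\sqrt n$. Fix $b>0$, and let $T=K+1$ and $\gamma=e^{-4T^2/b}/16$. For a history $x$, let $\Theta_{b,x}$ consist of those $\theta$ with $\theta_{\min}\ge b$ under which, conditional on $x$, with probability at least $1-\gamma$ the agent is correct at $x$ and at all later times. By L\'evy's zero-one law, each $\theta$ described in (a) lies in some $\Theta_{b,x}$ with $b$ rational. So it suffices to show that $\Theta_{b,x}$ does not contain arbitrarily close pairs.

Let $\theta\ne\theta'$ be in $\Theta_{b,x}$. Let $\delta=\|\theta-\theta'\|/2$ and $n=\lfloor T^2/\delta^2\rfloor$, and define $q\in\Delta$ by $q_s=\max(\theta_s,\theta'_s)/(1+\delta)$. Let $A$ consist of those $x'\in S^n$ such that the agent is correct for both $\theta$ and $\theta'$ at every history from $x$ to $xx'$. Since $q$ is within $2\delta$ of both $\theta$ and $\theta'$, two applications of F2 give $\Pr_q(A)\ge1/2$. Under likelihood updating, observing $s$ multiplies $M$ by the current value of $u(s\mid\cdot)$. So $M(xx')\ge M(x)(1+\delta)^n\Pr_q(x')$ for $x'\in A$. Summing over $A$ gives
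\[
K\sqrt{|x|+n}\ge\log(M(x)/2)+n\log(1+\delta).
\]
If $\delta$ could be arbitrarily small, then multiplying by $\delta$ and taking the limit would give $KT\ge T^2$, which is false.

For (b) and (c), I use rectangular sets \citep{ES03}. Suppose that we are given numbers $v_s(x)\in(0,1]$ with $1\le\sum_sv_s(x)\le1+\epsilon_{|x|}$. Give weight 1 to each measure that satisfies $\Pr(xs)\le v_s(x)\Pr(x)$ for all $x$ and $s$. The predictions of such a measure can be chosen independently at different histories. It follows that $M(xs)=v_s(x)M(x)$, that the suprema are attained, and that $u(E\mid x)=\min(1,\sum_{s\in E}v_s(x))$. Thus, the widths at time $n$ are at most $\epsilon_n$, we have $\comp_n\le\sum_{i<n}\epsilon_i$, and the agent is correct at $x$ if $\theta_s\le v_s(x)$ for all $s$. Where $v_s(x)$ is not specified below, take it to be 1.

For (c), let $v_s(x)=\min(1,\hat x_s+\sqrt{\log\log n/n})$ if $n=|x|\ge3$, and apply the law of the iterated logarithm.

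For (b), choose $\delta_j>0$ with $\delta_1\le1/(2k)$ and $\delta_{j+1}\le\delta_j/4$, and let $n_j=\lceil9j/\delta_j^2\rceil$. Fix outcomes $t\ne t'$. Let $\Theta$ be the uncountable compact set obtained by adding $(\sum_jc_j\delta_j)(e_t-e_{t'})$ to the uniform distribution, for all choices of digits $c_j\in\{0,1\}$. If $n_j\le|x|<n_{j+1}$, choose $\tilde\theta\in\Theta$ such that $\tilde\theta_t$ is as close as possible to the frequency of $t$ in the first $n_j$ observations, and let $v_s(x)=\min(1,\tilde\theta_s+2\delta_{j+1})$.

Two points of $\Theta$ that differ in one of their first $j$ digits differ by at least $2\delta_j/3$ in coordinate $t$. So, by Hoeffding's inequality, under each $\theta\in\Theta$ the first $j$ digits of $\tilde\theta$ are right except with probability at most $2e^{-2j}$. When they are right, $\theta_s\le v_s(x)$ for all $s$. By the Borel--Cantelli lemma, the agent is almost surely eventually correct. Finally, for $n_j\le n<n_{j+1}$ we can take $\epsilon_n=2k\delta_{j+1}\le6k\sqrt{(j+1)/n}$, so $\comp_n=O(\sqrt{(j+1)n})$. It now suffices to choose each $\delta_j$ so small that $\omega_n\ge j+1$ for all $n\ge n_j$.\eprf

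\section{Conclusion}\label{sec:conc}

Weights were introduced in part so that an agent could learn without giving up ambiguity. I have shown that, with exchangeable hypotheses on a finite outcome space, likelihood updating always makes the ambiguity disappear, but does so too quickly for the intervals to contain the truth, except at countably many distributions of full support. The same is true, as far as containing the truth goes, of the other standard rules that discard poor hypotheses. TOL describes exactly how tolerant a rule based on relative likelihood has to be to avoid the problem, and the only time-invariant rule that is tolerant enough is ordinary conditioning.

These results concern the intervals as a description of uncertainty. They do not say that the predictions are inaccurate; in Example~\ref{xam:coin}, both ends of the interval converge to the truth. Nor do they address decisions made using weighted regret relative to a general menu.

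Two questions remain. For time-dependent rules, I have characterized correctness with probability tending to 1; it would be interesting to find the analogue of TOL for almost-sure eventual correctness. Also, the proofs use the finiteness of $S$ in an essential way, and I do not know what the right characterization is when there are infinitely many outcomes.

\end{document}
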